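\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RM}{\mathcal{R}}

\begin{document}
\title{Locality and the Refined Rate\\ of Channel Polarization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For codes generated by rows of Ar\i kan's matrix, Tanaka and Mori left a gap between an achievable value $Q^{-1}(R/I(W))$ and an upper bound $Q^{-1}(R)$ for the second-order coefficient in the double exponent of the block error probability. On symmetric channels, we determine the best coefficient among such codes of length $N$ whose symbols can be decoded within evenly covering windows of size $N^{\alpha+o(1)}$. It is a bivariate Gaussian quantile, which increases strictly from the first value at $\alpha=0$ to the second at $\alpha=1$. It is also the best coefficient of successive-cancellation decoding when rows may be reordered within kernels of that size. If the code is translation invariant or the channel is an erasure channel, the first value remains optimal when each symbol may be estimated from $N^{o(1)}$ arbitrary adaptive queries.
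\end{abstract}

\section{Introduction}
Polar codes~\cite{Arikan} attain the capacity $I(W)$ of a binary-input symmetric memoryless channel (B-SMC) $W$ under successive-cancellation (SC) decoding. A polar code of length $N=2^n$ is spanned by rows of $F^{\otimes n}$, where $F=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$, and so is a Reed--Muller (RM) code. We call any code spanned by rows of this matrix a \emph{row code}.

The block error probabilities of these codes are measured on the scale
\[
e_n(t)=2^{-2^{(n+t\sqrt n)/2}}.
\]
Ar\i kan and Telatar~\cite{AT} found the leading term $n/2$. Tanaka and Mori~\cite{TM} proved that polar codes of rate $R$ achieve every $t<Q^{-1}(R/I(W))$, where $Q$ is the Gaussian tail function. They also proved that no row code achieves $t>Q^{-1}(R)$, even under maximum-likelihood (ML) decoding, and asked whether the first value is optimal. Polar codes themselves do not improve on it under ML decoding~\cite{HMTU}.

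RM codes have since been shown to achieve capacity~\cite{KKM,RP,AS,Pfister}. On the erasure and binary symmetric channels, a theorem of Tillich and Z\'emor~\cite{TZ} then makes their error probability exponentially small in their minimum distance, so that they attain $Q^{-1}(R)$. This answers the question for unrestricted codes and decoders on those channels. It does not tell us what must be given up in order to improve on polar codes. Codes between polar and RM codes were studied numerically in~\cite{MHU}, and tensor products of RM codes with fast decoders were constructed in~\cite{ASS}. We know of no converse that lies between the two values above.

In this paper, we show that the gap is governed by locality. Nearly all symbols of a polar code can be decoded within windows of size $N^{o(1)}$, given $o(N)$ bits of help. We prove that no row code with this property improves on $Q^{-1}(R/I(W))$, and we find the exact coefficient for windows of size $N^{\alpha+o(1)}$, for every $\alpha\in[0,1]$. The converse rests on a rate bound for arbitrary subsets of RM codes. A second converse treats arbitrary queries, for translation-invariant codes and for erasure channels.

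Several ideas are borrowed. Our codes combine the selection of rows by a prefix and a weight condition~\cite[Sect.~IV]{HMTU} with decoding in the RM order~\cite{AY}; short inner RM codes are also used in~\cite{ASS}. The first converse adapts the shortening argument for locally recoverable codes~\cite{CM}. Restriction to affine subspaces is a standard tool in the work on the capacity of RM codes~\cite{RP,AS}.

\section{Problem}
Let $W$ have a finite output alphabet with an involution $\pi$ such that $W(y|1)=W(\pi(y)|0)$. We write $I=I(W)$ and assume $0<I<1$. Let $Z(W)=\sum_y\sqrt{W(y|0)W(y|1)}$ be the Bhattacharyya parameter.

We index the positions of a word by $v\in\F_2^n$ and the rows of $F^{\otimes n}$ by $b\in\{0,1\}^n$. Row $b$ is the function
\[
r_b(v)=\prod_{i:\,b_i=0}(1+v_i),
\]
and it has weight $2^{|b|}$, where $|b|$ is the number of ones in $b$. For an integer $d$, let $\RM(n,d)$ be spanned by the rows with $|b|\ge d$. This is the RM code of order $n-d$. Its nonzero words have weight at least $2^d$, and it is invariant under invertible linear changes of the variables. Its rate is
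\[
\rho(n,d)=P(S_n\ge d),
\]
where $S_n$ is a sum of $n$ independent uniform bits.

A code is \emph{translation invariant} if it is closed under $f(v)\mapsto f(v+w)$ for all $w$. A row code has this property if its set of row indices is closed under changing a digit from 0 to 1. This is the case for RM and polar codes~\cite{Bardet}.

We consider sequences of codes $C_n$ of length $N=2^n$, where $n$ runs over any infinite set. The transmitted word $X$ is uniform on $C_n$, the channel output is $Y$, and $P_{\rm ML}(C_n)$ is the ML block error probability.

\begin{definition}\label{def:local}
The codes are \emph{$\alpha$-local} if, for each $n$, there are windows $U_1,\dots,U_J\subseteq\F_2^n$ and a finite-valued random variable $\Pi$, which may depend on $X$ and $Y$, with the following properties.
\begin{enumerate}
\item Each window has at most $q=N^{\alpha+o(1)}$ positions, and every position lies in the same number $\Delta\ge1$ of windows.
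\item $H(\Pi)=o(N)$.
\item For $v\in U_j$, the symbol $X_v$ can be estimated from $(Y_{U_j},\Pi)$ with error probability $\varepsilon_{j,v}$, and the average $\varepsilon$ of these $\Delta N$ numbers tends to zero.
\end{enumerate}
\end{definition}

The windows may be arbitrary sets. They may form a partition, or consist of all translates of one set. We call $\Pi$ the \emph{message}. Polar codes are 0-local (Proposition~\ref{prop:sc}), and every sequence with vanishing block error probability is 1-local.

In Definition~\ref{def:local}, all symbols of a window are decoded from the same outputs. The next definition removes this requirement and has no message.

\begin{definition}\label{def:query}
The codes are \emph{$\alpha$-query decodable} if each $X_v$ can be estimated by a procedure that reads at most $q=N^{\alpha+o(1)}$ symbols of $Y$, chosen adaptively and possibly at random, such that the error probability $\varepsilon$ averaged over $v$ tends to zero.
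\end{definition}

Both definitions restrict only the code. Our lower bounds on the block error probability hold for the unrestricted ML decoder.

\section{Main Result}
Let $G$ and $G'$ be independent standard Gaussian variables, put $s=Q^{-1}(I)$, and define
\[
\Gamma_\alpha(t)=P\bigl(G\ge s,\ \sqrt\alpha\,G+\sqrt{1-\alpha}\,G'\ge t\bigr).
\]
This function is continuous in $(\alpha,t)$, and it is strictly decreasing in $t$ wherever it is less than $I$. For $R\in(0,I)$, let $t_\alpha$ be the solution of $\Gamma_\alpha(t_\alpha)=R$. Since $\Gamma_0(t)=IQ(t)$ and $\Gamma_1(t)=\min\{I,Q(t)\}$, one has
\[
t_0=Q^{-1}(R/I),\qquad t_1=Q^{-1}(R).
\]

\begin{theorem}\label{th:main}
Let $W$ be a B-SMC with $0<I<1$. Fix $R\in(0,I)$ and $\alpha\in[0,1]$.
\begin{enumerate}
\item For every $t<t_\alpha$, there are $\alpha$-local row codes of rate at least $R$ with $P_{\rm ML}(C_n)=o(e_n(t))$.
\item For every $t>t_\alpha$, all $\alpha$-local row codes of rate at least $R$ have $P_{\rm ML}(C_n)=\omega(e_n(t))$.
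\end{enumerate}
The codes in the first part can be taken translation invariant and $\alpha$-query decodable.
\end{theorem}

\begin{theorem}\label{th:query}
Let $W$ and $R$ be as above, and let $0\le\alpha<1/2$. Let $C_n$ be $\alpha$-query decodable row codes of rate at least $R$. Suppose that the codes are translation invariant or that $W$ is an erasure channel. Then $P_{\rm ML}(C_n)=\omega(e_n(t))$ for every $t>t_{2\alpha}$.
\end{theorem}

At $\alpha=0$, both theorems show that the coefficient in~\cite[Theorem~1]{TM} is optimal in the respective class. For $\alpha>0$, Theorem~\ref{th:query} locates the best coefficient only between $t_\alpha$ and $t_{2\alpha}$.

The derivative of a bivariate normal orthant probability with respect to the correlation is the density at its corner~\cite{Plackett}. Hence $t_\alpha$ is strictly increasing, and
\[
t_\alpha=t_0+\frac{e^{-s^2/2}}{\sqrt{2\pi}\,I}\sqrt\alpha+O(\alpha)\qquad(\alpha\to0).
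\]
Thus windows of any polynomial size give an improvement, while the bound $Q^{-1}(R)$ is out of reach for every $\alpha<1$.

For example, let $I=1/2$. The supremum of the rates at which $\alpha$-local row codes achieve error probability $o(2^{-\sqrt N})$ is
\[
\Gamma_\alpha(0)=\frac14+\frac{\arcsin\sqrt\alpha}{2\pi}.
\]
It equals $1/4$, $1/3$, $3/8$ and $1/2$ for $\alpha=0$, $1/4$, $1/2$ and $1$, respectively.

\section{Proof}
\subsection{Outline}
Put $d_n(t)=\lceil(n+t\sqrt n)/2\rceil$. We shall determine the largest rate of an $\alpha$-local subset of $\RM(n,d_n(t))$, and then pass to error probabilities.

Achievability has two stages. In the inner stage, about $\alpha n$ digits of the row index are decoded in the RM order, so that the good rows are the heavy ones. In the outer stage, the ordinary polarization steps act on the remaining digits. The variables $G$ and $G'$ describe the weights of the two parts of the index.

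For the converses, we cut $\F_2^n$ into parallel affine subspaces, called slices, in a random direction. Few positions of a window then share a slice. In the first converse, this makes a random union of windows look like independent erasures within each slice. In the second, it allows us to use the same noise throughout each slice without disturbing the decoder.

\subsection{Preliminaries}
We use the following two published results.

\emph{Capacity of RM codes}~\cite[Theorem~1]{AS}. For every B-SMC $V$ and every $r<I(V)$, the ML block error probability on $V$ of RM codes of length $2^m$ and rate at most $r$ tends to zero as $m\to\infty$.

\emph{Talagrand's inequality}~\cite{Talagrand},~\cite[Cor.~4.10]{Ledoux}. Let $\Lambda$ be a convex or concave function of independent variables that lie in an interval of length $D$. Suppose that $\Lambda$ is $L$-Lipschitz in the Euclidean norm, and let $M$ be a median. Then
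\[
P(|\Lambda-M|\ge x)\le4e^{-x^2/(4D^2L^2)}.
\]

We also need SC decoding with larger matrices~\cite{KSU}. Let $n=m_1+\dots+m_L$, and let the \emph{kernel} $G_l$ be $F^{\otimes m_l}$ with its rows in any order. The matrix $G_1\otimes\dots\otimes G_L$ has the same rows as $F^{\otimes n}$, but the SC decoder visits them in a different order. Let $W_b$ be the synthetic channel of row $b$. If $b=(a,c)$ is split between two kernels, then $W_b=(W_a)_c$.

Let $P_e(V)$ be the ML error probability for one use of a channel $V$. For an information set $A$, one has the standard bounds~\cite{Arikan},~\cite[(1), (4)]{HMTU}
\begin{gather}
Z(V)^2/4\le P_e(V),\label{eq:ZP}\\
\max_{b\in A}P_e(W_b)\le P_{\rm SC}\le\sum_{b\in A}Z(W_b).\label{eq:SC}
\end{gather}
Since $W$ is symmetric, the upper bound in~\eqref{eq:SC} holds for every value of the information and frozen bits.

Finally, write a position as $v=(u,z)\in\F_2^k\times\F_2^{n-k}$. The words of $\RM(n,d)$ are exactly the functions
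\begin{equation}\label{eq:split}
f(u,z)=\sum_{a\in\{0,1\}^k}r_a(u)g_a(z),
\end{equation}
with $g_a\in\RM(n-k,d-|a|)$, and the $g_a$ are determined by $f$. The same holds with the roles of $u$ and $z$ exchanged.

\subsection{Achievability: Inner Stage}
The following lemma is an analogue, for general B-SMCs, of the consequence of~\cite{TZ} mentioned in the introduction.

\begin{lemma}\label{lem:inner}
For $r<I$ there is $\kappa>0$ such that the following holds for all large $m$. If $d\le m$ and $\rho(m,d)\le r$, then $\RM(m,d)$ has a decoder whose error probability on $W$ is at most $4\exp(-\kappa2^d)$ for every codeword.
\end{lemma}
\begin{IEEEproof}
Choose $\eta\in(0,1/2)$ so that the channel
\[
W'(y|x)=(1-\eta)W(y|x)+\eta W(y|x+1)
\]
has capacity greater than $r$. Put $\ell(y)=\ln\frac{W'(y|0)}{W'(y|1)}$. Then $|\ell|\le B:=\ln\frac{1-\eta}{\eta}$. By symmetry,
\begin{align*}
\mu&:=-\sum_yW(y|1)\ell(y)\\
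&\phantom{:}=\frac12\sum_y\bigl(W(y|0)-W(y|1)\bigr)\ell(y)>0.
\end{align*}
We use on $W$ the decoder that is ML for $W'$. By symmetry we may suppose that the zero word is sent. The decoder is correct whenever
\[
\Lambda(Y)=\min_{x\in\RM(m,d)\setminus\{0\}}\frac1{|x|}\sum_{v:\,x_v=1}\ell(Y_v)
\]
is positive.

Replace each $Y_v$, independently with probability $\eta$, by a fresh sample from $W(\cdot|1)$. The result $Y'$ is the output of $W'$ for the zero word. Condition on a value of $Y$ with $\Lambda(Y)\le\eta\mu/2$, and let $x$ attain the minimum. The average of $\ell(Y'_v)$ over the support of $x$ has mean
\[
(1-\eta)\Lambda(Y)-\eta\mu\le-\eta\mu/2
\]
and variance at most $B^22^{-d}$. For large $m$, the condition $\rho(m,d)\le r$ forces $d\ge m/3$. By Chebyshev's inequality, this average is then negative with probability at least $1/2$, in which case ML decoding of $Y'$ fails.

Thus $P(\Lambda(Y)\le\eta\mu/2)$ is at most twice the ML error probability of $\RM(m,d)$ on $W'$. The latter tends to zero by~\cite{AS}, uniformly in $d$ because the codes are nested. Consequently, $\Lambda(Y)$ has a median of at least $\eta\mu/2$ for large $m$.

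As a function of the variables $\ell(Y_v)\in[-B,B]$, the minimum $\Lambda$ is concave and $2^{-d/2}$-Lipschitz. Talagrand's inequality gives the claim with $\kappa=(\eta\mu/8B)^2$.
\end{IEEEproof}

\subsection{Achievability: Outer Stage}
\begin{proposition}\label{prop:direct}
Let $R<\Gamma_\alpha(t)$, and let $m=m(n)$ satisfy $\sqrt n\le m\le n$ and $m/n\to\alpha$. For large $n$ there are translation-invariant row codes $C_n\subseteq\RM(n,d_n(t))$ of rate at least $R$ that are $\alpha$-local and $\alpha$-query decodable. With one kernel of size $2^m$ followed by $n-m$ kernels $F$, they satisfy
\[
P_{\rm SC}\le N\exp\bigl(-\kappa2^{d_n(t)}/4\bigr)
\]
for a constant $\kappa>0$.
\end{proposition}
\begin{IEEEproof}
Choose $s'>s$ such that
\[
P\bigl(G\ge s',\ \sqrt\alpha\,G+\sqrt{1-\alpha}\,G'\ge t\bigr)>R.
\]
Write $b=(a,c)$ with $a\in\{0,1\}^m$, and let $C_n$ have the information set
\[
A=\{(a,c):\ |a|\ge d_m(s'),\ |a|+|c|\ge d_n(t)\}.
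\]
By the central limit theorem, $|A|/N$ converges to the probability above. The set $A$ is closed under changing a digit from 0 to 1.

The rate of $\RM(m,d_m(s'))$ tends to $Q(s')<I$. We apply Lemma~\ref{lem:inner} with a fixed $r\in(Q(s'),I)$. Each of the disjoint windows $\F_2^m\times\{z\}$ carries a word of $\RM(m,d_m(s'))$, which can be decoded with vanishing error probability. The codes are therefore $\alpha$-local, with no message, and $\alpha$-query decodable.

Order the rows of the first kernel by nondecreasing weight. After the contribution of the rows preceding $a$ has been removed, the remaining word lies in $\RM(m,|a|)$, and decoding that word gives the input bit of row $a$. For $|a|\ge d_m(s')$, Lemma~\ref{lem:inner} and~\eqref{eq:ZP} yield
\[
Z(W_a)\le4\exp(-\kappa2^{|a|}/2).
\]
At a kernel $F$, a digit 1 squares the Bhattacharyya parameter and a digit 0 at most doubles it~\cite{Arikan}. Induction, as in the bootstrapping argument of~\cite{AT,TM}, gives
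\[
Z(W_{(a,c)})\le\bigl(2^{n-m}Z(W_a)\bigr)^{2^{|c|}}.
\]
For $(a,c)\in A$ and large $n$ one has $|a|\ge m/3\ge\sqrt n/3$, so that $2^{n+2}\le\exp(\kappa2^{|a|}/4)$. The right-hand side is then at most $\exp(-\kappa2^{|a|+|c|}/4)$, and~\eqref{eq:SC} completes the proof.
\end{IEEEproof}

\subsection{Slices}
Let $\phi(v)$ consist of the first $k$ coordinates of the image of $v$ under a uniformly random invertible linear map of $\F_2^n$. For $v\ne v'$,
\begin{equation}\label{eq:hash}
P(\phi(v)=\phi(v'))=\frac{2^{n-k}-1}{2^n-1}\le2^{-k}.
\end{equation}
The \emph{slices} are the sets $\phi^{-1}(a)$. Once $\phi$ is fixed, we change variables so that $\phi(u,z)=u$. This preserves $\RM(n,d)$, as well as linearity and translation invariance of its subcodes.

For $E\subseteq\F_2^n$, let $K_{n,d}(E)$ be the dimension of the space of words of $\RM(n,d)$ that vanish on $E$. Put $E_a=\{z:(a,z)\in E\}$.

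\begin{lemma}\label{lem:slices}
For every $E\subseteq\F_2^n$,
\begin{equation}\label{eq:short}
K_{n,d}(E)\le\sum_{a\in\{0,1\}^k}K_{n-k,\,d-|a|}(E_a).
\end{equation}
For every $T\subseteq\F_2^k$, the restriction of $\RM(n,d)$ to $T\times\F_2^{n-k}$ has dimension at most
\begin{equation}\label{eq:punct}
N\,\E\min\{|T|2^{-k},\ \rho(k,d-S_{n-k})\}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
In~\eqref{eq:split}, one has $f(a,z)=\sum_{a'\ge a}g_{a'}(z)$, where $a'\ge a$ is meant componentwise. List the indices $a$ by nonincreasing weight. Suppose that $f$ vanishes on $E$ and that $g_{a'}=0$ for all $a'$ preceding $a$. Then $g_a=f(a,\cdot)$ vanishes on $E_a$. Imposing the conditions $g_a=0$ one after another thus reduces the dimension by at most $K_{n-k,\,d-|a|}(E_a)$ at step $a$, and ends with the zero space. This proves~\eqref{eq:short}.

Next write $f(u,z)=\sum_cg_c(u)r_c(z)$ with $g_c\in\RM(k,d-|c|)$. The restriction of $f$ to $T\times\F_2^{n-k}$ is determined by the restrictions of the $g_c$ to $T$. For each $c$, these form a space of dimension at most $\min\{|T|,2^k\rho(k,d-|c|)\}$. Summation over $c$ gives~\eqref{eq:punct}.
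\end{IEEEproof}

A set is called \emph{$\theta$-random} if it contains each position independently with probability $\theta$. We write $x_+=\max\{x,0\}$.

\begin{lemma}\label{lem:erasure}
Fix $\theta\in(0,1)$, and let $E\subseteq\F_2^j$ be $\theta$-random. As $j\to\infty$, uniformly in $d$,
\[
2^{-j}\,\E K_{j,d}(E)\le(\rho(j,d)-\theta)_++o(1).
\]
\end{lemma}
\begin{IEEEproof}
Fix $\eta\in(0,\theta)$, and let $d^*$ be the least integer with $\rho(j,d^*)\le\theta-\eta$. Then $\rho(j,d^*)\to\theta-\eta$. Regard $E$ as the unerased set of an erasure channel of capacity $\theta$. If $K_{j,d^*}(E)>0$, then ML decoding of $\RM(j,d^*)$ fails with probability at least $1/2$. Hence $P(K_{j,d^*}(E)>0)\to0$ by~\cite{AS}, or already by~\cite{KKM}. Since the codes are nested,
\[
K_{j,d}(E)\le K_{j,d^*}(E)+2^j\bigl(\rho(j,d)-\rho(j,d^*)\bigr)_+
\]
for every $d$. Take expectations and let $\eta\to0$.
\end{IEEEproof}

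\begin{lemma}\label{lem:gauss}
Fix $\beta\in(0,1)$ and $t\in\mathbb R$. Let $k=\lfloor\beta n\rfloor$, $d=d_n(t)$ and $\theta=Q\bigl((t-\sqrt\beta s)/\sqrt{1-\beta}\bigr)$. Then
\begin{align}
\theta I+\E\bigl(\rho(n-k,d-S_k)-\theta\bigr)_+&\to\Gamma_\beta(t),\label{eq:g1}\\
\E\min\{I,\ \rho(k,d-S_{n-k})\}&\to\Gamma_\beta(t).\label{eq:g2}
\end{align}
\end{lemma}
\begin{IEEEproof}
By the central limit theorem, $\rho(j,i)-Q((2i-j)/\sqrt j)$ tends to zero uniformly in $i$ as $j\to\infty$. Hence $\rho(n-k,d-S_k)$ converges in distribution to $\psi(G)$, where
\[
\psi(x)=Q\bigl((t-\sqrt\beta x)/\sqrt{1-\beta}\bigr).
\]
The function $\psi$ is increasing, $\theta=\psi(s)$, and $I=P(G\ge s)$. The limit in~\eqref{eq:g1} is therefore $\E[\psi(G)1\{G\ge s\}]=\Gamma_\beta(t)$.

Similarly, $\rho(k,d-S_{n-k})$ converges in distribution to $Q(\tau)$, where $\tau=(t-\sqrt{1-\beta}\,G')/\sqrt\beta$. The limit in~\eqref{eq:g2} is
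\[
\E\min\{Q(s),Q(\tau)\}=P(G\ge s,\,G\ge\tau)=\Gamma_\beta(t).
\]
\end{IEEEproof}

\subsection{Converse: Windows}
The codes in this subsection need not be linear. Let $h$ denote the binary entropy function.

\begin{proposition}\label{prop:windows}
If the nonempty sets $C_n\subseteq\RM(n,d_n(t))$ are $\alpha$-local, then
\[
\limsup_{n\to\infty}N^{-1}\log_2|C_n|\le\Gamma_\alpha(t).
\]
\end{proposition}
\begin{IEEEproof}
Write $d=d_n(t)$. The rate is at most $\rho(n,d)$, which tends to $Q(t)$. By Fano's inequality it is also at most $I+H(\Pi)/N+h(\varepsilon)$. This settles the case $\alpha=1$.

For $\alpha<1$, fix $\beta\in(\alpha,1)$, and take $k$ and $\theta$ from Lemma~\ref{lem:gauss}. Define $p$ by $1-(1-p)^\Delta=\theta$. Then
\[
p\Delta\le\lambda:=-\ln(1-\theta).
\]
Select each window independently with probability $p$, and let $E$ be the union of the selected windows. Two codewords that agree on $E$ differ by a word of $\RM(n,d)$ vanishing on $E$. For every fixed selection, therefore,
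\begin{equation}\label{eq:two}
\log_2|C_n|=H(X)\le H(X_E)+K_{n,d}(E).
\end{equation}
We bound the averages of the two terms over the selection.

For the first term, the capacity bound and Fano's inequality give
\begin{align*}
H(X_E)&\le I(X_E;Y_E)+H(\Pi)+H(X_E|Y_E,\Pi)\\
&\le I|E|+H(\Pi)+\sum_{j\text{ selected}}\ \sum_{v\in U_j}h(\varepsilon_{j,v}).
\end{align*}
By concavity of $h$, its average is at most
\begin{equation}\label{eq:first}
\theta IN+H(\Pi)+\lambda Nh(\varepsilon)=\theta IN+o(N).
\end{equation}

For the second term, call a pair $(j,v)$ with $v\in U_j$ \emph{isolated} if no other position of $U_j$ lies in the slice of $v$. By~\eqref{eq:hash}, we can fix $\phi$, before making the selection, so that at most $q2^{-k}\Delta N$ pairs are not isolated.

We attach a bit $\xi_{j,v}$ to every pair. For an isolated pair, it indicates whether $U_j$ is selected. For any other pair, it is a fresh independent bit that equals 1 with probability $p$. Let $E'$ be the set of positions $v$ with $\xi_{j,v}=1$ for some $j$.

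A window has at most one isolated pair in each slice. The bits belonging to one slice are thus independent, and each $E'_a$ is $\theta$-random. Every position of $E'\setminus E$ is due to a fresh bit, so that
\[
\E|E'\setminus E|\le\lambda q2^{-k}N=o(N).
\]
Moreover, $K_{n,d}(E)\le K_{n,d}(E')+|E'\setminus E|$. Applying~\eqref{eq:short} and Lemma~\ref{lem:erasure} to $E'$, one obtains
\begin{equation}\label{eq:second}
\E K_{n,d}(E)\le N\,\E\bigl(\rho(n-k,d-S_k)-\theta\bigr)_++o(N).
\end{equation}
By~\eqref{eq:two}--\eqref{eq:second} and~\eqref{eq:g1}, the upper limit of the rate is at most $\Gamma_\beta(t)$. Let $\beta$ decrease to $\alpha$.
\end{IEEEproof}

\subsection{Converse: Queries}
\begin{proposition}\label{prop:queries}
Let $\alpha<1/2$, and let the nonempty sets $C_n\subseteq\RM(n,d_n(t))$ be $\alpha$-query decodable. Suppose that $W$ is an erasure channel, or that the codes are linear and translation invariant. Then
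\[
\limsup_{n\to\infty}N^{-1}\log_2|C_n|\le\Gamma_{2\alpha}(t).
\]
\end{proposition}
\begin{IEEEproof}
Fix $\beta\in(2\alpha,1)$, and put $k=\lfloor\beta n\rfloor$ and $d=d_n(t)$. We can write $Y_v=\pi^{X_v}(\Xi_v)$, where the $\Xi_v$ are independent samples from $W(\cdot|0)$. Now take one independent sample $\bar\Xi_a$ for each slice, and put
\[
Y^\phi_v=\pi^{X_v}(\bar\Xi_{\phi(v)}).
\]
We may assume that a decoding procedure never reads a position twice. For fixed $\phi$ and $X$, any run that reads at most one position in each slice has the same probability under $Y$ and under $Y^\phi$. Under $Y$, the run is independent of $\phi$. By~\eqref{eq:hash}, it reads two positions in one slice with probability at most $q^22^{-k}$. Hence we can fix $\phi$ so that the average error probability under $Y^\phi$ satisfies
\[
\varepsilon'\le\varepsilon+q^22^{-k}=o(1).
\]

Suppose first that $W$ is an erasure channel. Then $Y^\phi$ reveals $X$ on $T\times\F_2^{n-k}$, where $T$ is independent of $X$ and $\E|T|=I2^k$. Fano's inequality,~\eqref{eq:punct} and concavity of the minimum give
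\[
N^{-1}\log_2|C_n|\le h(\varepsilon')+\E\min\{I,\rho(k,d-S_{n-k})\}.
\]

Suppose next that $C_n$ is linear and translation invariant. Consider the code of length $2^k$ defined by
\[
\bar C=\{\bar x:\ \bar x\circ\phi\in C_n\}.
\]
Let $\bar X$ be uniform on $\bar C$, and let $\bar Y_a=\pi^{\bar X_a}(\bar\Xi_a)$. This is an ordinary transmission of $\bar X$ over $W$.

Let $X'$ be uniform on $C_n$ and independent of $(\bar X,\bar\Xi)$. Then $X=X'+\bar X\circ\phi$ is uniform on $C_n$ and independent of $\bar\Xi$, and its output is
\[
Y_v^\phi=\pi^{X'_v}(\bar Y_{\phi(v)}).
\]
A receiver who knows $\bar Y$ and $X'$ can thus run the procedure for $v$ and estimate $\bar X_{\phi(v)}=X_v+X'_v$. The average error probability is $\varepsilon'$. Fano's inequality gives $H(\bar X|\bar Y)\le2^kh(\varepsilon')$, whence
\[
\dim\bar C\le2^k\bigl(I+h(\varepsilon')\bigr).
\]

Choose $T\subseteq\F_2^k$ with $|T|=\dim\bar C$ such that no nonzero word of $\bar C$ vanishes on $T$. Let $D$ be the space of words of $C_n$ that vanish on $T\times\F_2^{n-k}$. The translations of the variable $z$ act on $D$, and each orbit has a power of two as its size.

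If $D\ne\{0\}$, then $|D|$ is even, and so is the number of fixed words. There is then a nonzero fixed word. It is constant on slices, so it comes from a nonzero word of $\bar C$ that vanishes on $T$. This contradiction shows that $D=\{0\}$.

Restriction to $T\times\F_2^{n-k}$ is therefore injective on $C_n$, and~\eqref{eq:punct} gives
\[
N^{-1}\dim C_n\le\E\min\{I+h(\varepsilon'),\ \rho(k,d-S_{n-k})\}.
\]
In both cases,~\eqref{eq:g2} bounds the upper limit of the rate by $\Gamma_\beta(t)$. Let $\beta$ decrease to $2\alpha$.
\end{IEEEproof}

Propositions~\ref{prop:direct} and~\ref{prop:windows} combine into the following statement about RM codes.

\begin{theorem}\label{th:rate}
The supremum of the asymptotic rates of $\alpha$-local subsets of $\RM(n,d_n(t))$ is $\Gamma_\alpha(t)$. It is approached by row codes whose windows form a partition and which use no message.
\end{theorem}

We now deduce Theorems~\ref{th:main} and~\ref{th:query}. For $t<t_\alpha$, choose $t'\in(t,t_\alpha)$ and apply Proposition~\ref{prop:direct} at $t'$ with $m=\lceil\max\{\alpha n,\sqrt n\}\rceil$. Its error bound is $o(e_n(t))$.

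For $t>t_\alpha$, choose $t'\in(t_\alpha,t)$, so that $\Gamma_\alpha(t')<R$. By Proposition~\ref{prop:windows}, only finitely many of the codes can lie in $\RM(n,d_n(t'))$. Each of the others contains a row of weight $w\le2^{(n+t'\sqrt n)/2}$. Distinguishing two codewords at distance $w$ is a single use of a channel with Bhattacharyya parameter $Z(W)^w$. Thus~\eqref{eq:ZP} gives, as in~\cite[Lemma~8]{HMTU},
\[
P_{\rm ML}(C_n)\ge Z(W)^{2w}/4.
\]
Since $I<1$ implies $Z(W)>0$, this is $\omega(e_n(t))$. The same argument with Proposition~\ref{prop:queries} proves Theorem~\ref{th:query}.

\section{Discussion}
\subsection{Successive Cancellation with Larger Matrices}
Theorem~\ref{th:main} also determines how much SC decoding can gain from a different order of the rows. Let $m=m(n)$ satisfy $1\le m\le n$ and $m/n\to\alpha$. We allow any number of kernels, each a row permutation of some $F^{\otimes m_l}$ with $m_l\le m$.

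\begin{proposition}\label{prop:sc}
If row codes satisfy $P_{\rm SC}=O(e_n(t))$ with such kernels, for some fixed $t$, then they are $\alpha$-local. In particular, polar codes of any fixed rate below $I$ are 0-local.
\end{proposition}
\begin{IEEEproof}
Let $\sigma$ be the first partial sum $m_1+\dots+m_l$ that is at least $n^{2/3}$. Then $\sigma\le n^{2/3}+m$. Write $b=(a,c)$ with $a\in\{0,1\}^\sigma$, and call $a$ \emph{good} if $Z(W_a)\le2^{-2n}$.

Revealing the inputs of all rows $(a,c')$ with $c'\ne c$ turns $W_{(a,c)}$ into $2^{|c|}$ independent uses of $W_a$. Hence $Z(W_{(a,c)})\ge Z(W_a)^{2^{|c|}}$. For an information row $(a,c)$, the bounds~\eqref{eq:ZP} and~\eqref{eq:SC} give
\[
Z(W_a)^{2^{|c|+1}}=O(e_n(t)).
\]
If in addition $|c|\le(n-\sigma)/2+n^{3/5}$, then
\[
-\log_2Z(W_a)\ge2^{\sigma/2-n^{3/5}-O(\sqrt n)},
\]
so that $a$ is good for large $n$. By Chebyshev's inequality, only $o(N)$ rows violate the condition on $|c|$. Thus only $o(N)$ information rows have a prefix that is not good. Let $\Pi$ list the information bits on those rows.

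In~\eqref{eq:split} with $k=\sigma$, the message determines $g_a$ for every $a$ that is not good. In a window $\F_2^\sigma\times\{z\}$, the other bits $g_a(z)$ are recovered by SC decoding with the first $l$ kernels. By~\eqref{eq:SC}, the error probability is at most $2^\sigma2^{-2n}$. The windows have size $2^\sigma\le N^{\alpha+o(1)}$, as required.

The last assertion follows by taking $m=1$ and using~\cite[Theorem~1]{TM}.
\end{IEEEproof}

\begin{theorem}\label{th:sc}
Fix $R\in(0,I)$. The least SC error probability, over all such kernels and all row codes of rate at least $R$, is $o(e_n(t))$ for $t<t_\alpha$ and $\omega(e_n(t))$ for $t>t_\alpha$.
\end{theorem}
\begin{IEEEproof}
The first claim follows from Proposition~\ref{prop:direct} if $\alpha>0$, and from~\cite[Theorem~1]{TM} if $\alpha=0$. If the second claim failed, then $P_{\rm SC}=O(e_n(t))$ would hold along a subsequence. Those codes would be $\alpha$-local by Proposition~\ref{prop:sc}. Since $P_{\rm ML}\le P_{\rm SC}$, this contradicts Theorem~\ref{th:main}.
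\end{IEEEproof}

Thus Ar\i kan's order is optimal to second order among all reorderings within kernels of size $N^{o(1)}$.

\subsection{Locality and Decoding Complexity}
Suppose that the channel outputs are partitioned among processors, each holding at most $N^\alpha$ of them and responsible for the corresponding code symbols. Take $\Pi$ to be the record of all their communication. Theorem~\ref{th:rate} shows that $o(N)$ bits of communication cannot give a vanishing symbol error probability for any subset of $\RM(n,d_n(t))$ of fixed rate above $\Gamma_\alpha(t)$.

Our converses do not bound running time. On the erasure channel, in fact, the codes of Proposition~\ref{prop:direct} have a fast SC decoder. In each window, the unerased outputs are linear equations in the $2^m$ kernel inputs. Gaussian elimination, at cost $O(2^{3m})$, transforms them into equations whose last variables are distinct. An input is determined by the outputs and the earlier inputs exactly when it is one of these last variables.

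For fixed $\alpha>0$ and $m=\lceil\alpha n\rceil$, the total cost is $O(N^{1+2\alpha})$. Hence, on the erasure channel, for every $\eta>0$ there are row codes that improve strictly on $Q^{-1}(R/I)$ with decoding time $O(N^{1+\eta})$. On other channels, exhaustive processing of the first kernel takes $\exp(O(N^\alpha))$ operations. We do not know whether a row code with a polynomial-time decoder can improve on $Q^{-1}(R/I)$ on the binary symmetric channel.

\section{Conclusion}
On symmetric channels, we have determined the best second-order coefficient for row codes that are decodable within windows of a given size, and for SC decoding with row-permuted kernels of that size. The achievable value and the minimum-distance bound of Tanaka and Mori are the two ends of one strictly increasing curve.

Two questions remain for arbitrary queries. One is whether $t_{2\alpha}$ can be replaced by $t_\alpha$ in Theorem~\ref{th:query}. The other is whether translation invariance can be dropped on channels other than the erasure channel.

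\begin{thebibliography}{99}
\bibitem{Arikan} E.~Ar\i kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, pp.~3051--3073, 2009.
\bibitem{AT} E.~Ar\i kan and E.~Telatar, ``On the rate of channel polarization,'' in \emph{Proc. IEEE ISIT}, 2009, pp.~1493--1495.
\bibitem{TM} T.~Tanaka and R.~Mori, ``Refined rate of channel polarization,'' arXiv:1001.2067, 2010.
\bibitem{HMTU} S.~H. Hassani, R.~Mori, T.~Tanaka, and R.~Urbanke, ``Rate-dependent analysis of the asymptotic behavior of channel polarization,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, pp.~2267--2276, 2013. Numbering follows arXiv:1110.0194.
\bibitem{KKM} S.~Kudekar, S.~Kumar, M.~Mondelli, H.~D. Pfister, E.~\c{S}a\c{s}o\u{g}lu, and R.~Urbanke, ``Reed--Muller codes achieve capacity on erasure channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.
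\bibitem{RP} G.~Reeves and H.~D. Pfister, ``Reed--Muller codes on BMS channels achieve vanishing bit-error probability for all rates below capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, 2024.
\bibitem{AS} E.~Abbe and C.~Sandon, ``A proof that Reed--Muller codes achieve Shannon capacity on symmetric channels,'' in \emph{Proc. IEEE FOCS}, 2023; arXiv:2304.02509.
\bibitem{Pfister} H.~D. Pfister, ``Yet another proof that Reed--Muller codes achieve capacity,'' arXiv:2612.50946, 2026.
\bibitem{TZ} J.-P. Tillich and G.~Z\'emor, ``Discrete isoperimetric inequalities and the probability of a decoding error,'' \emph{Combin. Probab. Comput.}, vol.~9, pp.~465--479, 2000.
\bibitem{MHU} M.~Mondelli, S.~H. Hassani, and R.~Urbanke, ``From polar to Reed--Muller codes: A technique to improve the finite-length performance,'' arXiv:1401.3127, 2014.
\bibitem{ASS} E.~Abbe, C.~Sandon, and O.~Sprumont, ``Tensor Reed--Muller codes: Achieving capacity with quasilinear decoding time,'' arXiv:2601.16164, 2026.
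\bibitem{AY} E.~Abbe and M.~Ye, ``Reed--Muller codes polarize,'' arXiv:1901.11533, 2019.
\bibitem{CM} V.~R. Cadambe and A.~Mazumdar, ``Bounds on the size of locally recoverable codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.
\bibitem{Bardet} M.~Bardet, V.~Dragoi, A.~Otmani, and J.-P. Tillich, ``Algebraic properties of polar codes from a new polynomial formalism,'' in \emph{Proc. IEEE ISIT}, 2016.
\bibitem{Plackett} R.~L. Plackett, ``A reduction formula for normal multivariate integrals,'' \emph{Biometrika}, vol.~41, pp.~351--360, 1954.
\bibitem{Talagrand} M.~Talagrand, ``Concentration of measure and isoperimetric inequalities in product spaces,'' \emph{Publ. Math. IH\'ES}, vol.~81, pp.~73--205, 1995.
\bibitem{Ledoux} M.~Ledoux, \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.
\bibitem{KSU} S.~B. Korada, E.~\c{S}a\c{s}o\u{g}lu, and R.~Urbanke, ``Polar codes: Characterization of exponent, bounds, and constructions,'' arXiv:0901.0536, 2009.
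\end{thebibliography}

\end{document}
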